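# What the Martingale Majority Certificate Certifies: An Error Exponent of 12/13 and the Price of Following the Leader

Claude

*Autonomous unpublished manuscript*

## Abstract

The Martingale Majority Certificate (MMC) of Cordero-Encinar and Duncan stops self-consistency sampling once two bets on the current leader have both multiplied their stake by $1/\varepsilon$. It is intended to return the model's most probable answer with error at most $\varepsilon$. We determine its actual worst-case error, which is $\varepsilon^{12/13+o(1)}$. Three possible answers suffice for the intended guarantee to fail by an unbounded factor. The matching upper bound is uniform over all countable answer sets, tie-breaking rules and sampling budgets. The loss arises because votes that unseat the runner-up are never charged to the runner-up. We further show that no other use of the MMC's counters avoids it: on some three-answer distributions, every valid rule based on these counters needs essentially $13/12$ times the optimal number of rollouts. A recalibrated MMC attains this factor.

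## 1 Introduction

Self-consistency improves the reliability of a large language model (LLM) by sampling several reasoning paths and reporting the most frequent final answer (Wang et al., 2022). Rollouts are expensive, so one would like to stop once the vote is settled (Aggarwal et al., 2023), with a guarantee that further sampling would not overturn it.

For a fixed prompt, the final answers $X_1,X_2,\dots$ are independent draws from an unknown law $\mathbf p$ with a unique mode $i^\star$. A *certificate of level $\varepsilon$* is a stopping rule which, for every such law, stops and reports an answer other than $i^\star$ with probability at most $\varepsilon$.

**Certificates that follow the leader.** Cordero-Encinar & Duncan (2025) proposed a rule that needs no knowledge of the answer set. Before each rollout, their MMC names the current leader and runner-up. It records whether the rollout hits the leader, the runner-up or neither, and runs two betting tests on these three *hit counts*.

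They show that each bet is a supermartingale under a null hypothesis that holds *at every round*, for instance that the named leader is never more probable than the named runner-up. The names change with the data, however. A run can end with a wrong leader although neither null held throughout, so the stated level $\varepsilon$ does not follow from Ville's inequality. We ask what level the MMC really has, and how much evidence about the mode its hit counts contain.

**Where the evidence leaks.** Suppose that the true mode is competing for second place. Whenever it overtakes the named runner-up, the overtaking vote is recorded as "neither". After many such exchanges, its support has been divided between the two tests, and a wrong leader can pass both. Frequent exchanges are unlikely, but their cost in log-probability is quadratic in their frequency, while their benefit is linear. This trade-off has an exact solution.

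**Our contributions.**

1. **The exact error exponent.** The worst-case error of the MMC with a truncated Beta prior is $\varepsilon^{12/13+o(1)}$ (Theorem 2.1). No constant or polylogarithmic correction of its threshold gives level $\varepsilon$.
2. **A uniform guarantee.** For all three priors proposed for the MMC, the error is at most $C\varepsilon^{12/13}\log^9(1/\varepsilon)$, whatever the answer set. The runner-up test alone has worst-case error one (Proposition 2.3).
3. **The price of hit counts.** Among all valid rules based on the three counters, the minimax ratio to the optimal sample size is exactly $13/12$, over a class containing every non-degenerate three-answer law (Theorem 3.1).

## 2 The worst-case error of the MMC

**Setting and scope.** Answers are labelled by positive integers. Let $N_j$ be the number of votes for $j$ after $n$ rollouts, and let $N_{(1)}\ge N_{(2)}\ge\cdots$ be the ordered counts. The leader $A_n$ and runner-up $B_n$ are distinct labels with counts $N_{(1)}$ and $N_{(2)}$. Ties, including ties at zero, are broken by an arbitrary deterministic function of the history. Throughout, $L=\log(1/\varepsilon)$ and

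$$G(u,v)=u\log\frac{2u}{u+v}+v\log\frac{2v}{u+v}=\max_{\theta\in[0,1]}\log\big[(2\theta)^u(2-2\theta)^v\big].$$

Proofs for this section are in Appendix A.

### 2.1 Hit counts and regret

The hit counts are

$$s_n=\sum_{t\le n}\mathbf 1\{X_t=A_{t-1}\},\qquad f_n=\sum_{t\le n}\mathbf 1\{X_t=B_{t-1}\},\qquad o_n=n-s_n-f_n .$$

For a fixed Beta prior $\pi$ truncated to $(\frac12,1]$, put

$$e(s,f)=\int(2\theta)^s(2-2\theta)^f\,\pi(d\theta).$$

The MMC reports $A_\tau$ at the time

$$\tau=\inf\{n:\ e(s_n,f_n)\ge1/\varepsilon\ \text{ and }\ e(s_n,o_n)\ge1/\varepsilon\}.$$

Cordero-Encinar and Duncan also propose two plug-in variants. Before each round, these estimate $\theta$ by $(s+\alpha_1)/(s+f+\alpha_1+\alpha_2)$, with fixed $\alpha_1,\alpha_2>0$, clipped to a fixed compact interval $J\subset(\frac12,1)$. Variant (B.1) evaluates $(2\theta)^s(2-2\theta)^f$ at the latest estimate. Variant (B.2) multiplies the successive one-round factors $2\theta$ or $2-2\theta$. The second test uses $o$ in place of $f$.

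The discrepancy between hits and votes is measured by

$$R_n=N_{(1)}+N_{(2)}-(s_n+f_n),$$

the regret of following the two leaders. It starts at zero, increases by one when a label outside $\{A_{n-1},B_{n-1}\}$ is drawn while tied with $B_{n-1}$, and is otherwise unchanged. Every hit on the leader raises $N_{(1)}$, so

$$s_n\le N_{(1)},\qquad f_n\ge N_{(2)}-R_n,\qquad f_n+o_n\ge n-N_{(1)}. \tag{1}$$

### 2.2 The exact exponent

Define

$$\operatorname{err}(\varepsilon)=\sup_{\mathbf p}\ \mathbb P_{\mathbf p}[\tau<\infty,\ A_\tau\ne i^\star],$$

where the supremum runs over all laws with a unique mode. Abstaining at a sampling budget can only reduce this probability.

**Theorem 2.1 (Exact error exponent).** *Fix any tie-breaking rule.*

*(i) For the truncated Beta prior and both plug-in variants, there is a constant $C$, depending only on the prior, such that*

$$\operatorname{err}(\varepsilon)\le C L^9\,\varepsilon^{12/13}\qquad\text{for all }\varepsilon\le\tfrac12 .$$

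*(ii) For the truncated Beta prior and every $\gamma>12/13$, there are two three-answer laws with a unique mode, equal up to relabelling and independent of $\varepsilon$, with the following property. For every sufficiently small $\varepsilon$, under one of them the MMC certifies a wrong answer within $O(L)$ rollouts with probability at least $\varepsilon^\gamma$.*

*Consequently, for the truncated Beta prior,*

$$\lim_{\varepsilon\to0}\frac{\log\operatorname{err}(\varepsilon)}{\log\varepsilon}=\frac{12}{13}.$$

For example, a small perturbation of $(17,17,9)/43$ satisfies (ii) with $\gamma=0.94$.

*Interpretation.* A heuristic Gaussian calculation explains the constant. Suppose that the hit counts are $(F+\Delta,F,F)$ with $\Delta\ll F$. Each test then reports log-evidence of about $\Delta^2/(4F)$. If the two trailing answers have generated regret $R$, the actual votes are $(F+\Delta,F+R,F-R)$. A wrong leader with these votes costs $(\Delta-R)^2/(4F)$ in log-probability, and ordering the votes to produce regret $R$ costs a further $3R^2/F$. The cheapest choice is $R=\Delta/13$:

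$$\min_R\left\{\frac{(\Delta-R)^2}{4F}+\frac{3R^2}{F}\right\}=\frac{12}{13}\cdot\frac{\Delta^2}{4F}.$$

Part (i) shows that larger margins, changes of leader, additional answers and long runs never give a smaller exponent.

**Remark 2.2 (Three answers are needed).** If the label set is $\{1,2\}$, then $e(s_n,f_n)$ is a martingale under a fair coin. Moreover, a word of length $n$ with a wrong leader has probability at most $2^{-n}$. Ville's inequality therefore gives level $\varepsilon$.

### 2.3 The role of the second test

The runner-up test does not supply even an approximate guarantee by itself.

**Proposition 2.3 (The runner-up test alone).** *For the truncated Beta prior and every $\varepsilon\in(0,1)$, the rule that reports $A_n$ as soon as $e(s_n,f_n)\ge1/\varepsilon$ has worst-case error $1$.*

## 3 The price of certifying from hit counts

By Theorem 2.1(i), the MMC has level $\varepsilon$ for all small $\varepsilon$ if it is run with the nominal parameter

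$$\varepsilon'=\varepsilon^{13/12}L^{-10}. \tag{2}$$

We now ask whether a better boundary could avoid the extra rollouts.

A *hit-count rule* is any family of sets $\Gamma_\varepsilon\subset\mathbb Z_{\ge0}^3$. It stops at the first time $\tau_\varepsilon$ with $(s_n,f_n,o_n)\in\Gamma_\varepsilon$ and reports the leader. We assume no monotonicity or martingale structure. The rule is *valid* if it has level $\varepsilon$ for all small $\varepsilon$.

The benchmark is $L/G(p_{(1)},p_{(2)})$, where $p_{(1)}>p_{(2)}$ are the two largest probabilities. On a known finite answer set, this is the optimal expected sample size to first order as $\varepsilon\to0$. Shah et al. (2020) proved the lower bound, and Jain et al. (2022, Theorem 3) gave one rule that attains it for every $\mathbf p$.

Let $\mathcal P$ be the class of laws with $p_{(1)}>p_{(2)}>0$ and $p_{(2)}\ge1-p_{(1)}-p_{(2)}$. On this class, pooling the remaining answers creates no rival stronger than the runner-up, so pooling itself causes no loss.

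**Theorem 3.1 (Minimax price).**

$$\inf_{\text{valid hit-count rules}}\ \sup_{\mathbf p\in\mathcal P}\ \limsup_{\varepsilon\to0}\ \frac{\mathbb E_{\mathbf p}[\tau_\varepsilon]}{L/G(p_{(1)},p_{(2)})}=\frac{13}{12}.$$

*The MMC with a truncated Beta prior and parameter (2) attains the infimum. The lower bound also holds with $\liminf$, and when both validity and the supremum are restricted to three-answer laws.*

The proof is in Appendix B.

*Interpretation.* On $\mathcal P$, the normalised hit counts converge to the same limit as the vote shares of the leader, the runner-up and the rest. The two summaries differ in how cheaply a wrong hypothesis can imitate them, and this is what determines the cost of certification.

## 4 Related work

**Sequential mode identification.** The optimal rule of Jain et al. (2022) compares the current vote counts of fixed pairs of labels and takes a union bound over a known answer set. Huang et al. (2026b) extend this approach to distribution-valued feedback. Huang et al. (2026a) study Bayesian stopping from the vote counts of the leader, the runner-up and the rest. Hung & Fithian (2019) justify comparing the winner with the runner-up at a fixed sample size. These procedures use full vote totals, so the regret $R_n$ does not arise. Theorem 3.1 raises the general lower bound of Shah et al. (2020) by the sharp factor for rules that use hit counts.

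**Work following the MMC.** Ota et al. (2026) certify a prespecified answer on an unknown countable answer set. They note that their statistic against the empirical runner-up is not a supermartingale, and control it through a fixed competitor. Their simulations report false-certification rates for the MMC below the nominal level. Agbeyegbe & Agbeyegbe (2026) build on the MMC's Beta mixture, treating the leader-versus-runner-up votes as an i.i.d. sequence. We know of no earlier counterexample to the MMC's stated level, and of no earlier uniform error bound that accounts for its changing labels.

**Techniques.** The link between the regret of following the leader and the number of leader changes is standard (de Rooij et al., 2014). Our lower bound combines the method of types (Dembo & Zeitouni, 2010) with a discrete form of Lévy's identity between a reflected walk and a walk minus its minimum. The upper bound uses geometric time blocks, as in Howard et al. (2021). Lemma A.1 also follows from the triangle inequality for $\sqrt G$ of Endres & Schindelin (2003).

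## 5 Discussion

Choosing a hypothesis predictably makes each bet fair whenever that round's hypothesis is true. It does not turn the accumulated wealth into evidence against the last hypothesis chosen. For the MMC, the discrepancy is at most one thirteenth of the log-wealth to first order, and this fraction is sharp. A designer can either raise the log-threshold by one twelfth or work with vote counts.

## 6 Limitations

Our results concern small $\varepsilon$. The factor $\varepsilon^{-1/13}$ grows slowly, and we do not claim that the MMC exceeds its nominal error at values such as $\varepsilon=0.1$. The constant and the logarithmic power in Theorem 2.1(i) are not optimised, so (2) is an asymptotic prescription. Sharpness is proved for the Beta prior. The exponents for arbitrary predictable priors, and for versions tracking several runners-up, remain open. Theorem 3.1 covers rules that use the current hit counts, rather than their entire history. All guarantees concern the model's mode, which need not be the correct answer.

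## A Proofs of Section 2

### A.1 Preliminaries

The function $G$ is homogeneous of degree one. On $u\ge v$ it increases in $u$ and decreases in $v$. Differentiation and Pinsker's inequality give

$$\partial_vG(u,v)=-\log\frac{u+v}{2v},\qquad G(u,v)\ge\frac{(u-v)^2}{2(u+v)} . \tag{3}$$

The two sides of the inequality are asymptotically equivalent as $u/v\to1$.

**Lemma A.1.** *If $\delta\ge0$ and $a\ge1+\delta$, then $G(a,1+\delta)+3\delta^2\ge\frac{12}{13}G(a,1)$.*

*Proof.* For $u\ge1$, put $\varphi(u)=G(u,1)-\log^2\frac{u+1}2$ and $z=\frac{u-1}{u+1}$. Then $\varphi(1)=0$ and

$$\varphi'(u)=\log(1+z)+(1-z)\log(1-z).$$

This expression vanishes at $z=0$, and its $z$-derivative is at least $\frac1{1+z}+z-1\ge0$. Hence $\varphi\ge0$.

By homogeneity and (3), $|\partial_v\sqrt{G(u,v)}|\le1/(2\sqrt v)$ for $0<v<u$. Therefore $\sqrt{G(a,1)}\le\sqrt{G(a,1+\delta)}+\delta/2$. Now apply $(y+y')^2\le\frac{13}{12}(y^2+12y'^2)$. ∎

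**Lemma A.2.** *For each of the three priors there is $c_0>0$ such that, for small $\varepsilon$, stopping at time $n$ implies*

$$s_n>\max(f_n,o_n),\qquad G\big(s_n,\max(f_n,o_n)\big)\ge\max(L,\ c_0\log_2n).$$

*Proof.* Consider the test with the larger opposing count, and write its counts as $(s,f)$. Then $s+f\ge n/2$.

For the Beta prior, $e(s,f)\le1$ when $s\le f$. When $s>f$, Pinsker's inequality gives

$$e(s,f)\le e^{G(s,f)}\int e^{-2(s+f)(\theta-s/(s+f))^2}\pi(d\theta).$$

The integral is at most $1$. Some power greater than one of the density of $\pi$ is integrable, so Hölder's inequality also bounds the integral by $Cn^{-c_1}$ for some $c_1>0$. The claim follows.

Both plug-in values are at most $\max_{\theta\in J}(2\theta)^s(2-2\theta)^f$. This is immediate for (B.1). For (B.2), the estimate maximises $(2\theta)^{s+\alpha_1}(2-2\theta)^{f+\alpha_2}$ over $J$. In each round this maximum is therefore multiplied by at least the factor that the bet earns, and telescoping gives the bound.

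Stopping thus implies $G(s,f)\ge L$. The log-likelihood ratio is concave in $\theta$ and vanishes at $\frac12$, so stopping also implies that it is positive at $\min J$. This forces $s/(s+f)\ge\frac12+c_2$ for some $c_2>0$ depending on $J$. By (3), $G(s,f)\ge c_2^2n$. ∎

### A.2 The lower bound

Fix $\alpha>\beta>0$ with $\alpha+2\beta=1$, and $h$ with $0<2h<\min(\beta,\alpha-\beta)$. Put

$$I=G(\alpha,\beta+h)+G(\beta+2h,\beta-2h)-G(\beta+h,\beta-h).$$

If $\alpha=\beta+13h$ and $h\to0$, the quadratic approximation in (3) gives

$$\frac{I}{G(\alpha,\beta)}\longrightarrow\frac{12^2+4^2-2^2}{13^2}=\frac{12}{13}. \tag{4}$$

For $(\alpha,\beta,h)=(23,10,1)/43$, the ratio is $0.937\ldots$

**Lemma A.3 (Imitating hit counts).** *For every $I'>I$ there are laws $\mathbf p,\tilde{\mathbf p}$ on $\{1,2,3\}$, with unique modes $2$ and $3$ and equal up to relabelling, with the following property. Let $z_n$ be integer triples with sum $n$ and $z_n/n\to(\alpha,\beta,\beta)$, along any sequence $n\to\infty$. Let*

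$$E_n=\{(s_n,f_n,o_n)=z_n,\ \ A_t=1\text{ for }1\le t\le n\}.$$

*Then $\max(\mathbb P_{\mathbf p}[E_n],\mathbb P_{\tilde{\mathbf p}}[E_n])\ge e^{-nI'}$ for large $n$.*

*Proof.* Put $\bar p=(\alpha+\beta+h)/2$ and $\mathbf p=(\bar p-\zeta,\bar p+\zeta,\beta-h)$ for a small $\zeta>0$. Obtain $\tilde{\mathbf p}$ by exchanging labels $2$ and $3$.

**Step 1. A family of words.** Begin with $\lceil n^{2/3}\rceil$ copies of $1$, followed by $2,3$. While label $1$ leads strictly, each further letter is specified by its role: $\mathsf A$ for label $1$, $\mathsf B$ for the named runner-up, and $\mathsf O$ for the remaining label.

Divide the remaining positions into $\lfloor\sqrt n\rfloor$ blocks. Prescribe the role counts in each block as

$$\sqrt n\,\big((\alpha,\beta-2h,\beta+2h)+o(1)\big)\quad\text{in the first half of the blocks,}$$

$$\sqrt n\,\big((\alpha,\beta+2h,\beta-2h)+o(1)\big)\quad\text{in the second half.}$$

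Choose the uniform $o(1)$ terms so that the total hit counts are exactly $z_n$. Allow every order within each block. By Stirling's formula, this gives $\exp\{n\mathsf H(\alpha,\beta+2h,\beta-2h)+o(n)\}$ role sequences, where $\mathsf H$ is Shannon entropy.

**Step 2. Their vote counts.** Let $g=|N_2-N_3|$. A letter $\mathsf B$ changes $g$ to $g+1$, and a letter $\mathsf O$ changes it to $|g-1|$. Let $Q_t$ be the number of letters $\mathsf B$ minus the number of letters $\mathsf O$ since the prefix. By induction,

$$g_t-\Big(Q_t-\min_{t'\le t}Q_{t'}\Big)\in\{0,1\}.$$

Hence $g=O(\sqrt n)$ throughout the first half. In the second half it grows by $(4h+o(1))\sqrt n$ per block, up to a total error of $O(\sqrt n)$.

During block $j$ we therefore have

$$\max(N_2,N_3)\le j\sqrt n\,(\beta+2h+o(1))+O(\sqrt n),$$

while $N_1\ge n^{2/3}+(j-1)\sqrt n\,(\alpha+o(1))$. So label $1$ leads strictly throughout, and the role sequences define distinct words in $E_n$. Their final vote counts are $n(\alpha,\beta+h,\beta-h)+o(n)$, up to exchanging $2$ and $3$.

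**Step 3. Their probability.** Under one of the two laws, each word has log-probability at least

$$n\big[(\alpha+\beta+h)\log\bar p+(\beta-h)\log(\beta-h)-O(\zeta)-o(1)\big].$$

Adding $n\mathsf H(\alpha,\beta+2h,\beta-2h)$ gives $-n(I+O(\zeta)+o(1))$. One law serves for at least half of the words. Taking $\zeta$ small finishes the proof. ∎

*Proof of Theorem 2.1(ii).* By (4), choose the parameters, $I'>I$ and $0<g_0<G(\alpha,\beta)$ so that $I'/g_0<\gamma$. Set $n=\lceil L/g_0\rceil$. On $E_n$, Laplace's method shows that both $e$-values equal $\exp\{nG(\alpha,\beta)+o(n)\}$, which exceeds $1/\varepsilon$ for small $\varepsilon$. The MMC has therefore stopped by time $n$ and reported the non-modal label $1$. Under one of the two laws, this has probability at least $e^{-nI'}\ge\varepsilon^\gamma$. ∎

### A.3 A tail bound for the regret

The next lemma controls all changes of rank at once, with a constant independent of the answer set.

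**Lemma A.4.** *Let $\mathbf q$ be any law, put $r=1-q_1-q_2$, and let $x\in[1,e^4]$ satisfy*

$$q_1\ge xr,\qquad q_2\ge xr,\qquad q_1+q_2\ge(x+x^2)r. \tag{5}$$

*Put $\kappa=(x-1)+|q_1-q_2|$. For an absolute constant $C$ and all $n,y\ge1$,*

$$\mathbb P_{\mathbf q}[x^{R_n}\ge y]\le C(1+n\kappa^2)^3/y .$$

*Proof.* Call the labels other than $1,2$ *minor*. At time $t$, let $c$ be their total count and $M\ge M'$ their two largest counts. Put $H=s_t+f_t$ and $S=\{A_t,B_t\}$. Call the state *crowded* if $S$ contains two minor labels, or if it contains exactly one and $M=M'$.

For $i\in\{1,2\}$, write $i'=3-i$. We use the following processes, all starting at $1$.

| Process | Non-positive drift when | In other states, at most |
|---|---|---|
| $Z=x^{2c-N_1-N_2}$ | always | not needed |
| $Y=x^{c-H}$ | $S\cap\{1,2\}\ne\emptyset$ | $Z$ |
| $W_i=x^{N_i+c-N_{i'}-H}$ | $i\in S$ | $\max(Y,Z)$ |
| $V=x^{2M-H}$ | not crowded | $\max(Y,Z)$ |
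| $U_i=x^{N_i+M-H}$ | $i\in S$ and not crowded | $\max(V,W_i)$ |

**Step 1. The drifts.** Condition (5) gives

$$r(x-1)\le q_i(1-1/x),\qquad r(x^2-1)\le(q_1+q_2)(1-1/x).$$

The second inequality handles $Z$, and also $V$ when $S=\{1,2\}$.

The first handles any process that is multiplied by at most $x$ on a minor draw, by at most $1/x$ on one of the labels $1,2$, and by at most $1$ on the other. This covers $Y$ and $W_i$ in the listed states, and $U_i$ when $S=\{1,2\}$.

In the remaining uncrowded states, $S=\{i,j\}$ with $j$ the unique largest minor label. Any draw that raises $M$ then also raises $H$. So the first inequality covers $V$, and $U_i$ does not change. In such a state we also have $U_{i'}\le V$, and the drift of $U_{i'}$ equals

$$(x-1)(q_{i'}-q_i/x)\,U_{i'}\le\kappa^2V. \tag{6}$$

**Step 2. The comparisons.**

- If $S$ contains two minor labels, then $M'\ge\max(N_1,N_2)$. Since $c\ge M+M'$, each of $Y,W_i,V$ is at most $Z$.
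- If $i\notin S$ and $i'\in S$, then $N_i\le N_{i'}$, so $W_i\le Y$.
- If $M=M'$, then $2M\le c$, so $V\le Y$.
- If $i\notin S$, then $N_i\le M$, so $U_i\le V$.
- If $i\in S$ and the state is crowded, then $M'\ge N_{i'}$, so $U_i\le W_i$.

This verifies the table.

**Step 3. Accumulated drift.** No process is multiplied by more than $e^8$ in one step. Reading the table from the top gives

$$\mathbb EZ_t\le1,\qquad \mathbb EY_t\le C(1+t),\qquad \mathbb EV_t+\mathbb EW_{i,t}\le C(1+t)^2.$$

For each of $U_1,U_2,V$, the expected sum of positive drifts up to time $n$ is therefore at most $C(1+n)^3$. If $\kappa\ge1/200$, this is at most $C'(1+n\kappa^2)^3$.

Suppose instead that $\kappa<1/200$. Then $q_1,q_2\ge\max(r,0.3)$. A crowded state has $c\ge2\min(N_1,N_2)$. The increments of $c-2N_i$ lie in $[-2,1]$ and have mean at most $-0.3$. By Hoeffding's inequality, time $t$ is crowded with probability at most $2e^{-t/50}$.

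Since $U_i,V\le x^{2t}\le e^{t/100}$, crowded states contribute a bounded expected drift over all times. Thus $\mathbb EV_t\le C$. By (6), the expected sum of positive drifts is now at most $C(1+n\kappa^2)$.

In both cases, optional stopping gives

$$\mathbb P\Big[\max_{t\le n}\max(U_{1,t},U_{2,t},V_t)\ge y\Big]\le C(1+n\kappa^2)^3/y\qquad(y>0).$$

**Step 4. Back to the regret.** Just before the regret increases, three labels have count at least $N_{(2)}$, so $M\ge N_{(2)}$. Also $N_{(1)}=\max(N_1,N_2,M)$. At such a time, $x^{R_t}\le\max(U_{1,t},U_{2,t},V_t)$. Applying this at the last increase, or at time zero if there is none, bounds $x^{R_n}$ by $x$ times the maximum in Step 3. ∎

### A.4 Choosing an alternative law

**Lemma A.5.** *Let $a\ge b>c\ge0$ and $0\le\rho\le(b-c)/2$. Put $n=a+b+c$, $\hat{\mathbf p}=(a,b,c)/n$, $F=b-\rho$ and $\delta=\rho/F$. Then $\delta\le1$. Moreover, there are $x\in[1,e^{4\delta}]$ and a probability vector $\mathbf q=(q_1,q_2,q_3)$ satisfying (5), with $e^{-2\delta}\hat p_i\le q_i\le e^{2\delta}\hat p_i$ for each $i$, such that*

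$$G(a,b)-nD_{\mathrm{KL}}(\hat{\mathbf p}\,\|\,\mathbf q)+\rho\log x\ \ge\ \tfrac{12}{13}\,G(a,F). \tag{7}$$

*Proof.* Scale so that $F=1$. Then $b=1+\delta$ and $c\le1-\delta$. In particular $\delta\le1$, $b+c\le2$ and $b\ge e^{2\delta}c$. Define

$$\delta_0=\tfrac14\log\tfrac{a+1}{2},\qquad\mu=\min(\delta,\delta_0),\qquad x=e^{4\mu},\qquad t=(2\mu-\delta)_+\le\delta .$$

Let $\mathbf q=(a,b',c')/n$, where $(b',c')$ is proportional to $(be^t,ce^{-t})$ and $b'+c'=b+c$. The bounds on $q_i$ follow from $t\le\delta$.

We have $b'\ge e^{2\delta+2t}c'\ge xc'$, and hence $c'\le2/(1+x)$. Since $x\le(a+1)/2$,

$$a\ge2x-1\ge\frac{2x^2}{1+x}\ge x^2c'.$$

This proves (5). By Hoeffding's lemma,

$$nD_{\mathrm{KL}}(\hat{\mathbf p}\,\|\,\mathbf q)=(b+c)\log\frac{be^t+ce^{-t}}{b+c}-(b-c)t\le\frac{(b+c)t^2}2\le t^2 .$$

If $\delta\le\delta_0$, then $t=\mu=\delta$. The left side of (7) is at least $G(a,1+\delta)+3\delta^2$, and Lemma A.1 applies.

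If $\delta>\delta_0$, the left side is at least $\Phi(\delta)$, where

$$\Phi(u)=G(a,1+u)+4\delta_0u-(2\delta_0-u)_+^2 .$$

By (3), $\Phi'(u)\ge\log\frac{a+1}2-\log\frac{a+1+u}{2(1+u)}\ge0$. So $\Phi(\delta)\ge\Phi(\delta_0)=G(a,1+\delta_0)+3\delta_0^2$, and Lemma A.1 applies again. ∎

### A.5 The upper bound

*Proof of Theorem 2.1(i).* Constants depend only on the prior. By enlarging $C$, we may assume that $L\ge64$ and that Lemma A.2 applies. Fix $\mathbf p$.

**Step 1. Only boundedly many answers matter.** If the MMC reports $w$ at time $n$, then $N_w\ge s_n>n/3$. Also $n\ge L$, since $G(u,v)\le(u+v)\log2$. Now

$$\sum_{w:\,p_w\le e^{-12}}\mathbb P[N_w\ge n/3]\le2^n\sum_{w:\,p_w\le e^{-12}}p_w^{n/3}\le2^ne^{12-4n}.$$

Summing over $n\ge L$, these answers contribute $O(\varepsilon)$. At most $e^{12}$ answers remain.

Fix one of them, $w\ne i^\star$, and a block $2^k\le n<2^{k+1}$. Put $\Lambda=\max(L,c_0k)$. It suffices to show that

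$$\mathbb P_{\mathbf p}[2^k\le\tau<2^{k+1},\ A_\tau=w]\le C\Lambda^8e^{-12\Lambda/13}, \tag{8}$$

because the sum of these bounds over $k$ is $O(L^9e^{-12L/13})$.

Group the labels into three cells: $w$, $i^\star$ and the rest. Let $(a,b,c)$ be their counts at time $n$, let $\hat{\mathbf p}=(a,b,c)/n$, and let $\mathbf p'$ be their true probabilities. Put $D=nD_{\mathrm{KL}}(\hat{\mathbf p}\,\|\,\mathbf p')$.

By the method of types, the probability that $D>K\Lambda$ at some time in the block is at most $4\cdot8^ke^{-K\Lambda}$. Since $k\le\Lambda/c_0$, this is at most $4e^{-\Lambda}$ for a suitable constant $K$. From now on, consider an outcome in the event of (8), with $n=\tau$ and $D\le K\Lambda$.

**Step 2. An alternative law for each outcome.** Since $a\ge b$ and $p'_1\le p'_2$, replacing $p'_1,p'_2$ by their average cannot decrease the likelihood. Therefore $D\ge G(a,b)$.

If $G(a,b)\ge\Lambda$, set $\mathbf q=\hat{\mathbf p}$, $x=1$ and $\rho=\delta=0$.

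Suppose instead that $G(a,b)<\Lambda$, and put $F^*=\max(f_n,o_n)$. By Lemma A.2 and (1), we have $a>F^*$ and $G(a,F^*)\ge\Lambda$, so $F^*<b$. Also $F^*\ge(b+c)/2$ by (1). Thus $b>c$, which implies $b=N_{(2)}$. Using (1) once more,

$$F^*\ge b-\min\{R_n,\ (b-c)/2\}.$$

By continuity, there is $0<\rho\le\min\{R_n,(b-c)/2\}$ such that $F=b-\rho$ satisfies $G(a,F)=\Lambda$. Take $\mathbf q,x,\delta$ from Lemma A.5.

In either case,

$$n\sum_i\hat p_i\log\frac{q_i}{p_i'}+\rho\log x\ge\frac{12}{13}\Lambda. \tag{9}$$

We also have

$$\rho\log x\le24\Lambda,\qquad n\delta^2\le30\Lambda. \tag{10}$$

These bounds are trivial when $\rho=0$. Otherwise $b\le2F$, so (3) gives $\Lambda\ge G(b,F)\ge F\delta^2/6$. Since $\rho\log x\le4F\delta^2$, the first bound follows. For the second, note that $n\le a+2F$. If $a\le3F$, then $n\le5F$. If $a>3F$, then (3) gives $a\le6\Lambda$, so $n\le10\Lambda$.

**Step 3. Rounding to a small family.** Put $\sigma=\sqrt{\Lambda/2^k}$ and $\eta=\sigma/\Lambda$. By (10), $\delta\le C\sigma$. Relative entropy dominates squared Hellinger distance, so $D\le K\Lambda$ and the bounds of Lemma A.5 give

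$$\big|\sqrt{q_i}-\sqrt{p'_i}\big|\le C\sigma,\qquad\log x\le C\sigma,\qquad|q_1-q_2|\le C\sigma . \tag{11}$$

The last bound also uses $(a-b)^2\le2nG(a,b)\le2nD$.

Round $\sqrt{q_1}$ and $\sqrt{q_2}$ up, and $\sqrt{q_3}$ and $\log x$ down, to multiples of $\eta$. Call the results $\sqrt{v_i}$ and $\log\tilde x$, and put $\tilde q_i=v_i/\sum_jv_j$. These roundings preserve (5).

Zero coordinates stay zero. Every positive $q_i$ is at least $e^{-2}/n$, so $\eta\le\sqrt{q_i}/2$ because $\Lambda\ge64$. Thus $\xi_i=\log(q_i/v_i)$ satisfies $|\xi_i|\le4\eta/\sqrt{q_i}\le2$. Using $\log\sum_i v_i\le\sum_i(v_i-q_i)$ and summing over positive coordinates,

$$n\sum_i\hat p_i\log\frac{q_i}{\tilde q_i}\le n\sum_i(\hat p_i-q_i)\xi_i+n\sum_iq_i(\xi_i+e^{-\xi_i}-1)\le Cn\delta\eta+Cn\eta^2\le C .$$

Rounding $x$ costs at most $\rho\eta\le n\delta\eta\le C$. So (9) holds for $(\tilde{\mathbf q},\tilde x)$ up to an additive constant.

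By (11), at most $C\Lambda^4$ rounded pairs arise as the outcome varies. For each of them, either $\tilde x=1$, or Lemma A.4 applies with $\kappa\le C\sigma$.

**Step 4. Change of measure.** Fix a rounded pair, and let $E$ be the set of stopped outcomes assigned to it. Extend $\tilde{\mathbf q}$ to all labels by dividing $\tilde q_3$ in proportion to $\mathbf p$. (If $p'_3=0$, then $\tilde q_3=0$.)

The likelihood ratio of a word depends only on its three cell counts. By (9), (10) and $\rho\le R_\tau\le R_{2^{k+1}}$,

$$\mathbb P_{\mathbf p}[E]\le Ce^{-12\Lambda/13}\ \mathbb E_{\tilde{\mathbf q}}\Big[\min\big(\tilde x^{\,R_{2^{k+1}}},\,e^{24\Lambda}\big)\Big].$$

The expectation equals $1$ if $\tilde x=1$. Otherwise, apply Lemma A.4 with $w,i^\star$ as the two distinguished labels. Since $2^{k+1}\kappa^2\le C\Lambda$, the expectation is at most

$$1+\int_1^{e^{24\Lambda}}\frac{C\Lambda^3}{y}\,dy\le C'\Lambda^4 .$$

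Summing over the $C\Lambda^4$ rounded pairs proves (8). ∎

### A.6 The runner-up test alone

*Proof of Proposition 2.3.* Choose $d$ with $e(d,1)\ge1/\varepsilon$. Generate the rollouts as the successive arrivals of independent Poisson processes. Take $k$ *heavy* labels of rate $1$ and $\lceil\nu^{-m-1/2}\rceil$ *light* labels of rate $\nu$. We choose the parameters in the order below, so that each event has probability as close to one as desired.

1. Take $m$ large. The times at which the heavy labels reach count $m$ have independent, asymptotically Gaussian fluctuations of order $\sqrt m$. Hence the first to reach $m$ also reaches $m+d+1$ before any other heavy label reaches $m$.
2. Take $T$ large and $t_0>0$ small. The preceding event is completed by time $T$, and no heavy label arrives before $t_0$.
3. Take $\nu$ small. At least two light labels reach count $m$ by time $t_0$, and none reaches $m+1$ by time $T$. Indeed, the numbers of such labels are binomial with means of order $\nu^{-1/2}$ and $\nu^{1/2}$. Also, no light label is drawn before $T$ while named as leader or runner-up, since such draws have total rate at most $2\nu$.

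On these events, $s=f=0$ until the first heavy label reaches $m$. Its next vote makes it the strict leader and leaves $f\le1$. Within $d$ further votes for that label, the rule stops and reports it.

By symmetry, any given heavy label is the first with probability $1/k$. Raising one heavy rate slightly makes that label the unique mode, and changes probabilities on $[0,T]$ arbitrarily little. The worst-case error is therefore at least $1-1/k$ for every $k$. ∎

## B Proofs of Section 3

We first record a law of large numbers. Fix $\mathbf p\in\mathcal P$ and put $r=1-p_{(1)}-p_{(2)}$. For every $\zeta>0$, there are $C,c_1>0$, depending on $\mathbf p$ and $\zeta$, such that

$$\mathbb P_{\mathbf p}\Big[\big\|(s_n,f_n,o_n)/n-(p_{(1)},p_{(2)},r)\big\|_\infty>2\zeta\Big]\le Ce^{-c_1n}. \tag{12}$$

Indeed, the probabilities below $p_{(2)}$ are bounded away from it. By the Dvoretzky–Kiefer–Wolfowitz inequality, outside an event of exponentially small probability we have $p_{A_t}=p_{(1)}$ and $p_{B_t}=p_{(2)}$ for all $t\ge\zeta n$. Azuma's inequality for the three centred hit counts then gives (12). In particular, the normalised hit counts converge almost surely.

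*Proof of Theorem 3.1.*

**Step 1. Attainment.** With the parameter (2), Theorem 2.1(i) bounds the error by $CL^{9-120/13}\varepsilon$. This is at most $\varepsilon$ for small $\varepsilon$, so the rule is valid.

Fix $0<g_0<G(p_{(1)},p_{(2)})$. The function $e(s,f)$ increases in $s$ and decreases in $f$, and $r\le p_{(2)}$. For small $\zeta$ and large $n$, Laplace's method therefore shows that both $e$-values exceed $e^{g_0n}$ outside the event in (12).

Hence, for small $\varepsilon$, we have $\mathbb P[\tau_\varepsilon>n]\le Ce^{-c_1n}$ whenever $n\ge\log(1/\varepsilon')/g_0$. Summing over $n$ gives

$$\mathbb E[\tau_\varepsilon]\le\frac{\frac{13}{12}L+10\log L}{g_0}+O(1).$$

Letting $g_0\uparrow G(p_{(1)},p_{(2)})$ proves the upper bound.

**Step 2. Necessity.** Take any valid hit-count rule. Let $\alpha,\beta,h,I$ be as in Appendix A.2, and run the rule under $\mathbf p^0=(\alpha,\beta,\beta)\in\mathcal P$.

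Any word of length $n$ on $\{1,2,3\}$ has probability at least $4^{-n}$ under some permutation of $(\frac12,\frac14,\frac14)$ whose mode differs from the word's leader. Validity therefore forces $\tau_\varepsilon\ge L/\log4$.

Fix $I''>I'>I$. Suppose that $\mathbb P_{\mathbf p^0}[\tau_\varepsilon\le L/I'']$ stays bounded away from zero along a sequence $\varepsilon\to0$. By (12), we can then choose points $z^\varepsilon\in\Gamma_\varepsilon$, with coordinate sums $n_\varepsilon$, such that

$$n_\varepsilon\to\infty,\qquad n_\varepsilon\le L/I'',\qquad z^\varepsilon/n_\varepsilon\to(\alpha,\beta,\beta).$$

Apply Lemma A.3 to these points. On its event $E_{n_\varepsilon}$, the rule stops by time $n_\varepsilon$ and reports label $1$, which is not the mode of either law in that lemma. Its error is thus at least

$$e^{-n_\varepsilon I'}\ge\varepsilon^{I'/I''}>\varepsilon,$$

contradicting validity.

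It follows that $\liminf_{\varepsilon\to0}\mathbb E_{\mathbf p^0}[\tau_\varepsilon]/L\ge1/I$. The ratio to the benchmark is therefore at least $G(\alpha,\beta)/I$, which approaches $13/12$ by (4). ∎
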